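# NONEXPANSIVE REALIZATION OF SUBGRADIENT PROJECTIONS BY RULES WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for variational inequalities over a system of convex inequalities employ quasi-nonexpansive operators, because nonexpansive operators with the required fixed point set seem to need metric projections. We show that memory removes this obstacle. Let $c$ be a convex function on a Hilbert space, Lipschitz continuous on bounded sets, with $C=\{x:c(x)\le0\}\neq\emptyset$. We give a rule which answers an arbitrary sequence of points, using for each point one value of $c$, one subgradient, and one quadratic program in the stored data. If the sequence is bounded or $c$ is Lipschitz continuous, the answers are exact values of a single nonexpansive operator whose fixed point set is $C$. Under these assumptions, deterministic methods for nonexpansive operators can be run with subgradients alone. In $\mathbb R^n$ a similar rule exists, for bounded sequences, for every approximately shrinking quasi-nonexpansive operator. A version with one stored point has a closed form and gives a hybrid steepest descent method for strongly monotone, Lipschitz continuous problems, with constraint violation of the optimal order $k^{-1/2}$. We also prove that a deterministic rule without memory needs at least $n$ subgradients at some point of $\mathbb R^n$, $n\ge2$.

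2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C25.

*Key words and phrases.* Subgradient projection, nonexpansive operator, quasi-nonexpansive operator, Kirszbraun extension, hybrid steepest descent method.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous. For a nonempty, closed and convex subset $C$, the variational inequality problem $\mathrm{VIP}(F,C)$ asks for the unique $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.$$

The hybrid steepest descent method of Yamada [19],

$$x^{k+1}=Tx^k-\lambda_kFTx^k,$$

solves this problem if a nonexpansive operator $T$ with $\operatorname{Fix}T=C$ is available. Many other fixed point methods have the same requirement.

In applications, $C=\{x:c(x)\le0\}$ for a convex function $c$ of which only values and subgradients can be computed. The operator at hand is then the subgradient projection $P_c$. If $c$ is $L$-Lipschitz continuous, then $T=P_c$ satisfies

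$$\|Tx-z\|^2\le\|x-z\|^2-\frac{c(x)_+^2}{L^2}\quad\text{for all }x\in\mathcal H,\ z\in C,\tag{1.1}$$

but it need not be nonexpansive, or even continuous (see [2, 10]). Cegielski [6, Section 1] regards Yamada's method as impractical for such constraints, since the known nonexpansive operators with a prescribed fixed point set are built from metric projections. The usual remedy has been to prove convergence again for quasi-nonexpansive operators, one method at a time (see, e.g., [5, 6, 7, 20]). Some conclusions are lost in this way. Arguments which compare the images of two iterates are no longer available, and these are the arguments behind the rate of Halpern's iteration [14] and behind convergence for inconsistent constraints.

In this article we change the way the operator is evaluated and leave the methods as they are. A method sees only the values of $T$ at the points which it submits. We show that these values can be supplied with **one subgradient per point**, so that all of them belong to **one nonexpansive operator $T$ with $\operatorname{Fix}T=C$ which satisfies (1.1) with the same constant** (Theorem 4.1). Neither smoothness nor a constraint qualification is needed, and the dimension plays no role. If $c$ is Lipschitz continuous only on bounded sets, a nonexpansive $T$ with $\operatorname{Fix}T=C$ is still obtained for every bounded sequence of points.

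We prove two related results. In $\mathbb R^n$, for bounded sequences, the subgradient projection may be replaced by any approximately shrinking quasi-nonexpansive operator (Theorem 4.2). The subgradient step with a constant step size for a Lipschitz continuous convex function can also be made nonexpansive without changing its basic inequality (Theorem 4.3).

The price is memory: each answer is computed from the earlier ones by a convex quadratic program. Moreover, $T$ depends on the submitted points. What carries over, therefore, are statements valid for every nonexpansive operator with the given fixed point set (Corollary 4.4). Probabilistic statements about an operator fixed in advance are not covered. When a proof compares only consecutive iterates, one stored point suffices and the rule is an explicit formula.

The main tool is a version of Kirszbraun's theorem [13] which preserves inequalities such as (1.1). The classical theorem and its constructive forms (see [3]) preserve nonexpansivity, but they give no lower bound on the step and may create new fixed points. Our proof uses the minimax device of Minty [15]. The idea of answering an algorithm with exact data of an instance constructed on-line is taken from Kerger, Molinaro, Jiang and Basu [12], which is the closest work known to us. They turn inexact first-order data into exact data of a nearby convex function, with an error proportional to the number of calls. Devolder, Glineur and Nesterov [8] treat a nonsmooth function as a smooth one with an inexact oracle, and analyze particular methods. In our construction nonexpansivity is exact and nothing deteriorates with the number of calls. This cannot be achieved, independently of the dimension, by passing to the gradient of a smooth convex function (Proposition 6.2).

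Section 2 contains definitions and known facts. The rule is constructed in Section 3, and the main results are proved in Section 4. In Section 5 we apply them to $\mathrm{VIP}(F,C)$ and to inconsistent constraints. Section 6 shows which restrictions cannot be removed.

## 2. Preliminaries

We write $t_+:=\max\{t,0\}$, and $\Delta_m$ denotes the standard simplex in $\mathbb R^m$. If $u=x-y$, then

$$\|x-z\|^2-\|y-z\|^2=2\langle u,x-z\rangle-\|u\|^2.\tag{2.1}$$

If $\bar y=\sum_a\omega_ay_a$ is a convex combination, then

$$\sum_a\omega_a\|y-y_a\|^2=\|y-\bar y\|^2+\frac12\sum_{a,b}\omega_a\omega_b\|y_a-y_b\|^2.\tag{2.2}$$

2.1. **Classes of operators.** An operator $T$ is *nonexpansive* (NE) if $\|Tx-Tx'\|\le\|x-x'\|$ on its domain. Let $U:\mathcal H\to\mathcal H$ have a fixed point. It is *quasi-nonexpansive* (QNE) if $\|Ux-z\|\le\|x-z\|$, and it is a *cutter* if $\langle z-Ux,x-Ux\rangle\le0$, in both cases for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. If $U$ is QNE, then $\operatorname{Fix}U$ is closed and convex, and $\frac12(\mathrm{Id}+U)$ is a cutter (see [5, Chapter 2]).

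A QNE operator $U$ is *approximately shrinking* if, for bounded sequences, $\|Ux^k-x^k\|\to0$ implies $d(x^k,\operatorname{Fix}U)\to0$. The extrapolated simultaneous subgradient projections used in [6] have this property (see the proof of [6, Theorem 4.3]).

2.2. **Subgradient projection.** Throughout, $c:\mathcal H\to\mathbb R$ is convex and Lipschitz continuous on bounded sets. The latter condition is automatic in $\mathbb R^n$. We fix a selection $g_c(x)\in\partial c(x)$. A *call* at $x$ returns $c(x)$ and $g_c(x)$. If $C:=\{x:c(x)\le0\}$ is nonempty, the *subgradient projection* is given by

$$P_cx:=x-\frac{c(x)}{\|g_c(x)\|^2}g_c(x)\quad\text{for }x\notin C,$$

and by $P_cx:=x$ for $x\in C$.

A system $c_i(x)\le0$, $i=1,\dots,m$, is covered by $c:=\max_ic_i$ or by $c:=(\sum_i(c_i)_+^2)^{1/2}$. In the second case, with the subgradient given by the chain rule, $P_c$ is the extrapolated simultaneous subgradient projection of [6, 11] with weights proportional to $\|g_{c_i}(x)\|^2$.

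We will use the following classical lower bound (see [16]).

**Proposition 2.1.** *Let $\dim\mathcal H\ge k+1$, $x^0\in\mathcal H$ and $L,R>0$. For any deterministic algorithm which makes at most $k$ calls and returns a point $x$, there are an $L$-Lipschitz continuous convex function $c$ and a selection $g_c$ such that $d(x^0,C)\le R$ and $c(x)\ge LR/\sqrt{k+1}$.*

*Proof.* We may suppose that $x^0=0$ and that exactly $k$ calls are made, at $z_0,\dots,z_{k-1}$. Put $z_k:=x$ and fix $k+1$ orthonormal vectors. When $z_j$ is known, choose $e_j$ among the unused vectors and their negatives so as to maximize $\langle e_j,z_j\rangle$. Define

$$c(z):=L\max_{0\le i\le k}\langle e_i,z\rangle+\frac{LR}{\sqrt{k+1}},$$

and $g_c(z):=Le_i$ with the least maximizing index $i$. We have $\langle e_j,z_j\rangle\ge|\langle e_i,z_j\rangle|$ for $i\ge j$. Hence the reply at $z_j$ depends only on $e_0,\dots,e_j$, so the construction is consistent, and $c(z_k)\ge LR/\sqrt{k+1}$. Finally, $c$ vanishes at $-R(k+1)^{-1/2}\sum_ie_i$, which has norm $R$. □

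2.3. **Evaluation rules.**

**Definition 2.2.** An *evaluation rule* is a deterministic procedure which receives points $x^0,x^1,\dots$ and returns an answer $y^k\in\mathcal H$ before $x^{k+1}$ is submitted. The points are arbitrary and may depend on earlier answers. The finite or infinite sequence of pairs $(x^k,y^k)$ is called a *run*. A run is *bounded* if $\{x^k\}$ is bounded. An operator $T:\mathcal H\to\mathcal H$ *realizes* the run if $Tx^k=y^k$ for all $k$.

## 3. Corrected subgradient projection

In the next lemma the indices $1,\dots,p$ refer to stored data, $x_0$ is a new point, and $y_0$ is a trial answer which has to be corrected.

**Lemma 3.1.** *Let $p\ge0$, $x_a,y_a\in\mathcal H$ and $r_a\in\mathbb R$, $a=0,\dots,p$. Put $u_a:=x_a-y_a$ and*

$$h_a(z):=\|y_a-z\|^2-\|x_a-z\|^2+r_a.$$

*Suppose that, for $i,j=1,\dots,p$,*

$$\|y_i-y_j\|\le\|x_i-x_j\|\quad\text{and}\quad\beta_j:=r_j-r_0-2\langle u_0,x_j-x_0\rangle\ge0.\tag{3.1}$$

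*Then there is $w=(\omega_0,\dots,\omega_p)\in\Delta_{p+1}$ such that $y:=x_0-\sum_a\omega_au_a$ satisfies $\|y-y_j\|\le\|x_0-x_j\|$ for $j=1,\dots,p$, and*

$$\|y-z\|^2-\|x_0-z\|^2+r_0\le\sum_{a=0}^p\omega_ah_a(z)\quad\text{for all }z\in\mathcal H.\tag{3.2}$$

*Proof.* For $w\in\Delta_{p+1}$ put $u(w):=\sum_a\omega_au_a$, and define the convex functions

$$\begin{aligned}
E_0(w)&:=r_0+\|u(w)\|^2-\sum_{a=0}^p\omega_ah_a(x_0),\\
E_j(w)&:=\|x_0-u(w)-y_j\|^2-\|x_0-x_j\|^2,\quad j=1,\dots,p.
\end{aligned}$$

By (2.1), both sides of (3.2) are affine in $z$ with gradient $2u(w)$. Their difference at $z=x_0$ is $E_0(w)$. It is therefore enough to find $w$ with $E_a(w)\le0$ for all $a$.

Fix $w$ and write $u:=u(w)$, $y:=x_0-u$, $\bar x:=\sum_a\omega_ax_a$, $\bar y:=\sum_a\omega_ay_a$ and

$$d_{ab}:=\|y_a-y_b\|^2-\|x_a-x_b\|^2.$$

We have $y-\bar y=x_0-\bar x$. Apply (2.2) to $y$ and the points $y_a$, then to $x_0$ and the points $x_a$, and subtract. This gives

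$$\omega_0\|u-u_0\|^2+\sum_{j\ge1}\omega_jE_j(w)=\frac12\sum_{i,j\ge1}\omega_i\omega_jd_{ij}+\omega_0\sum_{j\ge1}\omega_jd_{0j}.\tag{3.3}$$

Furthermore,

$$\begin{aligned}
h_a(x_0)&=r_a+\|u_a\|^2-2\langle u_a,x_a-x_0\rangle,\\
d_{0a}&=\|u_a-u_0\|^2-2\langle u_a-u_0,x_a-x_0\rangle.
\end{aligned}$$

With $\beta_0:=0$, it follows that

$$\beta_a+d_{0a}=h_a(x_0)-r_0-2\langle u_a,u_0\rangle+\|u_0\|^2,\quad a=0,\dots,p.$$

Averaging with the weights $\omega_a$, we obtain

$$\sum_{j\ge1}\omega_j(\beta_j+d_{0j})=\|u-u_0\|^2-E_0(w).\tag{3.4}$$

Now (3.3), (3.4) and (3.1) yield

$$\sum_{a=0}^p\omega_aE_a(w)=\frac12\sum_{i,j\ge1}\omega_i\omega_jd_{ij}-\omega_0\sum_{j\ge1}\omega_j\beta_j\le0$$

for every $w\in\Delta_{p+1}$. The function $(w,w')\mapsto\sum_a\omega_a'E_a(w)$ is continuous, convex in $w$ and linear in $w'$. By the minimax theorem,

$$\min_w\max_aE_a(w)=\max_{w'}\min_w\sum_a\omega'_aE_a(w)\le\max_{w'}\sum_a\omega_a'E_a(w')\le0.\qquad\square$$

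Each $E_a$ is the sum of $\|u(w)\|^2$ and an affine function of $w$. Thus, minimizing $\max_aE_a$ over $\Delta_{p+1}$ is a convex quadratic program with $p+2$ variables, whatever the dimension of $\mathcal H$.

We now define the *correction rule with memory* $p\in\{1,2,\dots,\infty\}$. Suppose that for each submitted point $x^k$ we have a trial displacement $v^k\in\mathcal H$ and a number $s_k$ such that

$$s_j\ge s_k+2\langle v^k,x^j-x^k\rangle\quad\text{for all }j<k.\tag{3.5}$$

The answer $y^k$ is the point $y$ of Lemma 3.1, applied to the new triple $(x^k,x^k-v^k,s_k)$ and to the stored triples $(x^j,y^j,s_j)$ with $0<k-j\le p$. In particular, $y^0=x^0-v^0$. Any fixed way of choosing $w$ with $\max_aE_a(w)\le0$ is allowed.

**Proposition 3.2.** *Under (3.5) the correction rule is well defined, and $\|y^k-y^j\|\le\|x^k-x^j\|$ whenever $|k-j|\le p$. Let $z\in\mathcal H$ and $b\in\mathbb R$. If the inequality*

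$$\|y-z\|^2\le\|x^k-z\|^2-s_k+b$$

*holds with $y=x^k-v^k$ for all $k$, then it holds with $y=y^k$ for all $k$.*

*Proof.* We use induction on $k$. Any two stored indices differ by less than $p$, so the induction hypothesis and (3.5) give (3.1). Moreover, $h_a(z)\le b$ for the new triple by assumption, and for the stored triples by induction. Lemma 3.1 gives both assertions for $y^k$. □

**Remark 3.3.** For $p=1$ no quadratic program is needed. For $k\ge1$ put $u^{k-1}:=x^{k-1}-y^{k-1}$ and

$$D_k:=s_k-s_{k-1}-2\langle u^{k-1},x^k-x^{k-1}\rangle,\qquad Q_k:=\|v^k-u^{k-1}\|^2.$$

For $w=(\omega,1-\omega)$ we have $E_0=(1-\omega)(D_k-\omega Q_k)$ and $E_1=\omega(\omega Q_k-D_k-\beta_1)$. Both are nonpositive for $\omega=\omega_k$, where

$$\omega_k:=\min\Big\{1,\frac{(D_k)_+}{Q_k}\Big\},\qquad y^k:=x^k-\omega_kv^k-(1-\omega_k)u^{k-1}.\tag{3.6}$$

If $Q_k=0$, then $D_k+\beta_1=0$ and we take $\omega_k:=1$.

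The trial steps will come from affine functions which are nonpositive on $C$.

**Lemma 3.4.** *Let $\ell(z):=t+\langle a,z-x\rangle$, where $t\ge0$ and $\|a\|\le1$, and let $v:=ta$.*

(i) *If $\ell(z)\le0$, then $\|x-v-z\|^2\le\|x-z\|^2-t^2$.*

(ii) *If $\ell(x')\le t'$, then $(t')^2\ge t^2+2\langle v,x'-x\rangle$.*

*Proof.* We have $2\langle v,z-x\rangle=2t\ell(z)-2t^2$ for all $z$. Together with (2.1) and $\|v\|\le t$, this gives (i). The right-hand side in (ii) equals $2t\ell(x')-t^2\le2tt'-t^2\le(t')^2$. □

**Definition 3.5.** Let $L_{-1}>0$ be arbitrary. Put $g^k:=g_c(x^k)$ if $c(x^k)>0$, and $g^k:=0$ otherwise. The *corrected subgradient projection* (CSP) is the correction rule with

$$L_k:=\max\{L_{k-1},\|g^k\|\},\qquad v^k:=\frac{c(x^k)_+}{L_k^2}\,g^k,\qquad s_k:=\frac{c(x^k)_+^2}{L_k^2}.$$

The CSP makes one call per point, and $x^k-v^k$ is a relaxed subgradient projection of $x^k$. Condition (3.5) will be checked in Theorem 4.1. To pass from a run to an operator on $\mathcal H$, we need an extension result.

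**Definition 3.6.** Let $\varphi:\mathcal H\to\mathbb R$ be convex, with a selection $g_\varphi(x)\in\partial\varphi(x)$, and let $\psi:\mathcal H\to(-\infty,+\infty]$ be finite at some point. We call $(\varphi,\psi)$ a *descent pair* if $T=\mathrm{Id}-g_\varphi$ satisfies, for every $x\in\mathcal H$,

$$\|Tx-z\|^2\le\|x-z\|^2-2\varphi(x)+2\psi(z)\quad\text{for all }z\in\mathcal H.\tag{3.7}$$

**Proposition 3.7.** *Let $(\varphi,\psi)$ be a descent pair and $D\subset\mathcal H$. Any NE operator $T:D\to\mathcal H$ which satisfies (3.7) for all $x\in D$ has an NE extension to $\mathcal H$ which satisfies (3.7) for all $x\in\mathcal H$.*

*Proof.* By Zorn's lemma, it suffices to extend $T$ to one point $x\notin D$. Let $Y$ be the set of all $y$ which satisfy (3.7) in place of $Tx$. It is closed, convex and bounded, hence weakly compact.

Let $x_1,\dots,x_p\in D$. Apply Lemma 3.1 to the new triple $(x,x-g_\varphi(x),2\varphi(x))$ and to the triples $(x_j,Tx_j,2\varphi(x_j))$. The subgradient inequality gives $\beta_j\ge0$, and (3.7) gives $h_a\le2\psi$ for all $a$. We obtain $y\in Y$ with $\|y-Tx_j\|\le\|x-x_j\|$ for all $j$. By weak compactness, some $y\in Y$ satisfies $\|y-Tx'\|\le\|x-x'\|$ for all $x'\in D$. Put $Tx:=y$. □

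**Corollary 3.8.** *Let $\rho:\mathcal H\to[0,\infty)$ be convex and $1$-Lipschitz continuous, with zero set $C\ne\emptyset$. Let $T:D\to\mathcal H$ be NE and suppose that, for all $x\in D$,*

$$\|Tx-z\|^2\le\|x-z\|^2-\rho(x)^2\quad\text{for all }z\in C.\tag{3.8}$$

*Then $T$ has an NE extension to $\mathcal H$ which satisfies (3.8) everywhere, and the fixed point set of this extension is $C$.*

*Proof.* Let $\varphi:=\rho^2/2$, and let $\psi$ be $0$ on $C$ and $+\infty$ elsewhere. Apply Lemma 3.4 with $t=\rho(x)$ and $a\in\partial\rho(x)$, so that $\ell\le\rho$. Part (ii) shows that $ta\in\partial\varphi(x)$, and part (i) shows that $(\varphi,\psi)$ is a descent pair. Proposition 3.7 gives the extension. Taking $x=z$ in (3.8), we get $C\subset\operatorname{Fix}T$. Conversely, $Tx=x$ implies $\rho(x)=0$. □

## 4. Realization results

The following theorem is our main result.

**Theorem 4.1.** *Let $c:\mathcal H\to\mathbb R$ be convex and Lipschitz continuous on bounded sets, and let $C:=\{x:c(x)\le0\}\ne\emptyset$. The CSP with memory $p$ is well defined, and every run has the following properties.*

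(i) *$\|y^k-y^j\|\le\|x^k-x^j\|$ whenever $|k-j|\le p$, and*

$$\|y^k-z\|^2\le\|x^k-z\|^2-\frac{c(x^k)_+^2}{L_k^2}\quad\text{for all }k\text{ and all }z\in C.\tag{4.1}$$

(ii) *If $p=\infty$, and if the run is bounded or $c$ is Lipschitz continuous, then the run is realized by a nonexpansive operator $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}T=C$.*

(iii) *If $p=\infty$, $c$ is $L$-Lipschitz continuous and $L_{-1}\le L$, then this operator can be chosen to satisfy (1.1).*

*Proof.* Put $t_k:=c(x^k)_+/L_k$ and $\ell_k(z):=t_k+\langle g^k/L_k,z-x^k\rangle$. Because $g^k$ is a subgradient of $c_+$ at $x^k$, we have $\ell_k\le c_+/L_k$. Hence $\ell_k\le0$ on $C$. Since $L_k$ is nondecreasing, we also have $\ell_k(x^j)\le t_j$ for $j<k$. Lemma 3.4(ii) gives (3.5). Lemma 3.4(i) and Proposition 3.2 with $b=0$ give (i).

Under the assumptions of (ii) the sequence $L_k$ is bounded. Take $L\ge\sup_kL_k$ and define

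$$\rho(x):=\inf_{x'\in\mathcal H}\Big\{\frac{c(x')_+}{L}+\|x-x'\|\Big\}.$$

This function is convex and $1$-Lipschitz continuous, and $0\le\rho\le c_+/L$. If $\rho(x)=0$, then there are $x_i'\to x$ with $c(x_i')_+\to0$, so $x\in C$. Thus the zero set of $\rho$ is $C$. By (i), the assignment $x^k\mapsto y^k$ is a well-defined NE operator on $\{x^k\}$. It satisfies (3.8), because $\rho(x^k)\le t_k$. Corollary 3.8 yields (ii).

In (iii) we may take for $L$ the given Lipschitz constant. Then $\rho=c_+/L$, and (3.8) is (1.1). □

In finite dimensions the operator need not come from a convex function. We construct a suitable function during the run, by scaling each new cut so that the values at earlier points do not change. A similar adjustment, by shifting, is used in [12, Procedure 2].

**Theorem 4.2.** *There is an evaluation rule on $\mathbb R^n$ with the following property. Let $U:\mathbb R^n\to\mathbb R^n$ be QNE and approximately shrinking. The rule evaluates $U$ once at each submitted point and uses no other information on $U$, and each of its bounded runs is realized by a nonexpansive operator $T$ with $\operatorname{Fix}T=\operatorname{Fix}U$.*

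*Proof.* Put $C:=\operatorname{Fix}U$. Replacing $U$ by $\frac12(\mathrm{Id}+U)$, we may suppose that $U$ is a cutter. If $Ux^k=x^k$, put $b_k:=0$. Otherwise put

$$b_k(z):=\frac{\langle z-Ux^k,x^k-Ux^k\rangle}{\|x^k-Ux^k\|}.$$

The function $b_k$ is affine, $1$-Lipschitz continuous and nonpositive on $C$, and $b_k(x^k)=\|x^k-Ux^k\|$.

Recursively, let $\theta_k$ be the largest number in $(0,1]$ such that $\theta_kb_k(x^j)\le t_j$ for all $j<k$, and put

$$\mu_k:=\max\{0,\theta_0b_0,\dots,\theta_kb_k\},\qquad t_k:=\mu_k(x^k).$$

Such a number exists. Indeed, if $t_j=0$, then $b_j(x^j)=0$, so $x^j\in C$ and $b_k(x^j)\le0$. By construction, $\mu_k(x^j)=t_j$ for all $j\le k$.

Let $\ell_k$ be the first of the affine functions defining $\mu_k$ which attains the value $t_k$ at $x^k$, and let $a^k$ be its gradient. Then $\|a^k\|\le1$, $\ell_k\le0$ on $C$, and $\ell_k(x^j)\le t_j$ for $j<k$. We use the correction rule with $p=\infty$, $v^k:=t_ka^k$ and $s_k:=t_k^2$. By Lemma 3.4 and Proposition 3.2, the assignment $x^k\mapsto y^k$ is NE and

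$$\|y^k-z\|^2\le\|x^k-z\|^2-t_k^2\quad\text{for all }z\in C.$$

Suppose that the run is bounded, and let $K$ be the compact closure of $\{x^k\}$. The function $\mu:=\sup_k\mu_k$ vanishes on $C$, is $1$-Lipschitz continuous, and satisfies $\mu(x^k)=t_k$.

We claim that $\mu(\bar x)>0$ for every $\bar x\in K\setminus C$. Since $U$ is approximately shrinking, there is $\gamma>0$ such that $\|Ux-x\|\ge\gamma$ whenever $\|x-\bar x\|<\gamma$. Choose $k$ with $\|x^k-\bar x\|<\gamma$. Then $b_k(\bar x)\ge\gamma-\|x^k-\bar x\|>0$, which proves the claim.

By compactness, for every integer $i\ge1$ there is $\varepsilon_i\in(0,1]$ such that $\varepsilon_i(d(x,C)-1/i)_+\le\mu(x)$ on $K$. The function

$$\rho(x):=\sup_{i\ge1}\varepsilon_i\big(d(x,C)-1/i\big)_+$$

is convex and $1$-Lipschitz continuous, its zero set is $C$, and $\rho(x^k)\le t_k$. Corollary 3.8 completes the proof. □

The next result does not require any fixed point.

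**Theorem 4.3.** *Let $(\varphi,\psi)$ be a descent pair. Every run of the correction rule with $p=\infty$, $v^k:=g_\varphi(x^k)$ and $s_k:=2\varphi(x^k)$ is realized by a nonexpansive operator $T$ which satisfies (3.7) for all $x\in\mathcal H$.*

*In particular, let $f:\mathcal H\to\mathbb R$ be convex and $L$-Lipschitz continuous, and let $\gamma>0$. For $\varphi=\gamma f$ the rule makes one call of $f$ per point, and every run is realized by a nonexpansive operator $T$ with*

$$\|Tx-z\|^2\le\|x-z\|^2-2\gamma\big(f(x)-f(z)\big)+\gamma^2L^2\quad\text{for all }x,z\in\mathcal H.\tag{4.2}$$

*Proof.* Condition (3.5) is the subgradient inequality for $\varphi$. Apply Proposition 3.2 with $b=2\psi(z)$ for each $z$ at which $\psi$ is finite, and then Proposition 3.7. By (2.1), the operator $\mathrm{Id}-\gamma g_f$ satisfies (4.2), so $(\gamma f,\gamma f+\gamma^2L^2/2)$ is a descent pair. □

By (2.1) and (4.2), the values of $B:=(\mathrm{Id}-T)/\gamma$ are $\varepsilon$-subgradients of $f$ with $\varepsilon=\gamma L^2/2$. Since $T$ is NE, $B$ is $\gamma/2$-cocoercive. Thus one subgradient per point provides exact values of a cocoercive selection of $\partial_\varepsilon f$.

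**Corollary 4.4.** *Let each of the sets $C_1,\dots,C_m$ be given by a function as in Theorem 4.1 or by an operator as in Theorem 4.2. Consider a deterministic method which uses operators $T_1,\dots,T_m$ only by evaluating them, all its other data being fixed. Suppose that one bounded set contains all its evaluation points whenever the $T_i$ are NE with $\operatorname{Fix}T_i=C_i$.*

*Answer the evaluations of each $T_i$ by the corresponding rule with $p=\infty$. Then the method generates exactly the sequence which it generates for some NE operators $T_i$ with $\operatorname{Fix}T_i=C_i$. The boundedness assumption is not needed if all $C_i$ are given by Lipschitz continuous functions.*

*Proof.* After finitely many evaluations, each of the $m$ runs is finite. It is therefore realized by an NE operator with fixed point set $C_i$. The computation so far is a computation of the method for these operators, so its evaluation points lie in the given bounded set. Consequently, the complete runs are bounded, and Theorems 4.1 and 4.2 apply to them. For Lipschitz continuous functions, Theorem 4.1(ii) applies directly. □

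The operators obtained in this way satisfy (3.8) with $\rho>0$ outside $C_i$. Hence, if $\bigcap_iC_i\ne\emptyset$, this intersection is the fixed point set of their composition in any order. This is the condition required by Yamada's cyclic method [19, Theorem 3.3], which can therefore be run with one subgradient per step. Methods which require firmly nonexpansive operators are served by the answers $\frac12(x^k+y^k)$.

## 5. Convergence results

Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, $0<\eta\le\kappa$. Let $c$ and $C$ be as in Theorem 4.1, and let $x^*$ solve $\mathrm{VIP}(F,C)$. Consider the method

$$x^{k+1}=y^k-\lambda_kFy^k,\tag{5.1}$$

where $y^k$ is the answer of the CSP at $x^k$. Any memory $p\ge1$ is allowed, in particular the explicit formula (3.6).

The rates below are obtained from known arguments for NE operators: that of Sabach and Shtern [17] for (i), and that of Lieder [14], in the form given in [9], for (ii). Theorem 4.1(i) makes them available for subgradient projections.

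**Theorem 5.1.** (i) *Let $\lambda_k=4/(\eta(k+k_0))$, where $k_0\ge4\kappa^2/\eta^2$. Put*

$$R:=\max\Big\{\|x^0-x^*\|,\frac{2\|Fx^*\|}{\eta}\Big\},\quad M:=\|Fx^*\|+\kappa R,\quad A:=2k_0R+\frac{4M}{\eta}.$$

*Then $x^k\to x^*$ in norm, the sequence $L_k$ is bounded, and*

$$c(x^k)\le2L_k\sqrt{\frac{RA}{k+k_0}}\quad\text{for all }k\ge0.$$

(ii) *Let $Fx=x-x^0$ and $\lambda_k=1/(k+2)$. Then $x^k\to P_Cx^0$ in norm, the sequence $L_k$ is bounded, and*

$$c(x^k)\le\frac{L_k\,d(x^0,C)}{\sqrt{k+1}}\quad\text{for all }k\ge0.$$

*Proof.* In both cases $\lambda_k\le\eta/\kappa^2$, where $\eta=\kappa=1$ in (ii). Hence $G_k:=\mathrm{Id}-\lambda_kF$ is Lipschitz continuous with constant $\sqrt{1-\eta\lambda_k}\le1-\eta\lambda_k/2$. By (4.1),

$$\|x^{k+1}-x^*\|\le(1-\eta\lambda_k/2)\|x^k-x^*\|+\lambda_k\|Fx^*\|.$$

It follows that $\|y^k-x^*\|\le\|x^k-x^*\|\le R$ and $\|Fy^k\|\le M$. In particular, $L_k$ is bounded. Put $u^k:=x^k-y^k$.

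(i) Let $\delta_k:=\|x^{k+1}-x^k\|$ and $\nu:=k+k_0$. For $k\ge1$ we have

$$x^{k+1}-x^k=G_ky^k-G_ky^{k-1}+(\lambda_{k-1}-\lambda_k)Fy^{k-1}.$$

Theorem 4.1(i) gives $\|y^k-y^{k-1}\|\le\delta_{k-1}$, so

$$\delta_k\le\frac{\nu-2}{\nu}\,\delta_{k-1}+\frac{A}{\nu(\nu-1)}.$$

Since $\delta_0\le2R+\lambda_0M=A/k_0$, induction yields $\delta_k\le A/\nu$. Therefore $\|u^k\|\le\delta_k+\lambda_kM\le2A/\nu$. By (4.1) and (2.1) with $z=x^*$,

$$\frac{c(x^k)_+^2}{L_k^2}\le2R\|u^k\|\le\frac{4RA}{\nu}.$$

(ii) After a translation, $x^0=0$. Then (5.1) reads $(k+2)x^{k+1}=(k+1)(x^k-u^k)$, so

$$x^{k+1}-x^k=-\frac{x^{k+1}}{k+1}-u^k=-\frac{x^k+(k+1)u^k}{k+2}.\tag{5.2}$$

The inequality $\|y^{k+1}-y^k\|\le\|x^{k+1}-x^k\|$ means that

$$\|u^{k+1}-u^k\|^2\le2\langle u^{k+1}-u^k,x^{k+1}-x^k\rangle.$$

Multiply it by $(k+1)(k+2)$. Use the first expression in (5.2) in the product with $u^{k+1}$ and the second one in the product with $u^k$. The terms with $\langle u^{k+1},u^k\rangle$ cancel, and we obtain $V_{k+1}\le V_k$, where

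$$V_k:=(k+1)\big(k\|u^k\|^2+2\langle u^k,x^k\rangle\big).$$

Hence $V_k\le V_0=0$. For $z=P_C0$, relations (4.1) and (2.1) give

$$\frac{c(x^k)_+^2}{L_k^2}\le2\langle u^k,x^k-z\rangle-\|u^k\|^2\le-2\langle u^k,z\rangle-(k+1)\|u^k\|^2\le\frac{\|z\|^2}{k+1}.$$

It remains to prove convergence. In both cases $c(x^k)_+\to0$, so all weak cluster points of $\{x^k\}$ lie in $C$. Consequently, $\limsup_k\langle Fx^*,x^*-x^k\rangle\le0$. From $x^{k+1}-x^*=G_ky^k-G_kx^*-\lambda_kFx^*$ we get

$$\|x^{k+1}-x^*\|^2\le(1-\eta\lambda_k)\|x^k-x^*\|^2+2\lambda_k\langle Fx^*,x^*-x^{k+1}\rangle.$$

A nonnegative sequence satisfying $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$, where $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$ and $\limsup_kb_k\le0$, tends to zero (see [18]). Thus $x^k\to x^*$. In case (ii), $x^*=P_Cx^0$. □

By Proposition 2.1, the order $k^{-1/2}$ cannot be improved independently of the dimension. If $c$ is $L$-Lipschitz continuous and $L_{-1}\le L$, then (ii) matches this lower bound, including the constant, for every $k$. In this sense the passage to NE operators loses nothing.

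For comparison, the worst-case constraint violation at the last iterate of $x^{k+1}=P_cx^k$ has order $k^{-1/4}$ (see [21]). For the feasibility problem alone, the optimal constant is also attained by methods designed for this purpose in [21].

The next result concerns constraints which may be inconsistent.

**Corollary 5.2.** *Let $c$ be convex and $L$-Lipschitz continuous, where $L>0$. Let $X\subset\mathcal H$ be nonempty, bounded, closed and convex, and let $\alpha\in(0,1)$. Let $y^k$ be given by the correction rule with $p=\infty$,*

$$v^k:=\frac{\alpha\,c(x^k)_+}{L^2}g_c(x^k)\quad\text{and}\quad s_k:=\frac{\alpha\,c(x^k)_+^2}{L^2}.$$

*Then the sequence $x^{k+1}=P_X(\frac12(x^k+y^k))$ converges weakly to a point $\bar x\in X$ with*

$$c(\bar x)_+\le(1-\alpha)^{-1/2}\inf_{z\in X}c(z)_+.$$

*Proof.* Put $\rho:=c_+/L$, $\varphi:=\alpha\rho^2/2$ and $\psi:=\varphi/(1-\alpha)$. For $t=\rho(x)$ and $a\in\partial\rho(x)$, the vector $\alpha ta$ is a subgradient of $\varphi$ at $x$, and

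$$\|x-\alpha ta-z\|^2-\|x-z\|^2+\alpha t^2\le\alpha\big(2t\rho(z)-(1-\alpha)t^2\big)\le2\psi(z).$$

So $(\varphi,\psi)$ is a descent pair, and Theorem 4.3 gives an NE operator $T$ which realizes the run and satisfies (3.7).

The operator $P_X\circ\frac12(\mathrm{Id}+T)$ is averaged and maps into the bounded set $X$. Hence it has a fixed point, and $x^k$ converges weakly to a fixed point $\bar x$ (see [1, Chapters 4 and 5]). For $z\in X$ we have $\langle\bar x-T\bar x,\bar x-z\rangle\le0$, so $\|T\bar x-z\|\ge\|\bar x-z\|$ by (2.1). Now (3.7) yields $\varphi(\bar x)\le\psi(z)$. □

## 6. Limits of the construction

We first show that memory cannot be dropped from Theorem 4.1, even if only continuity is required.

**Proposition 6.1.** *Let $n\ge2$. Suppose that a deterministic algorithm, given only $x\in\mathbb R^n$, makes at most $N$ calls at points of its choice and returns $T_cx$. Suppose that $T_c$ is continuous and QNE with $\operatorname{Fix}T_c=\{x:c(x)\le0\}$, for every $1$-Lipschitz continuous convex $c$ for which this set is nonempty and for every selection $g_c$. Then $N\ge n$.*

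*Proof.* Let $e_1,\dots,e_n$ be the standard basis and $I:=\{1,\dots,n\}$. For nonempty $S\subset I$ let $c_S(x):=\max_{i\in S}\langle e_i,x\rangle$, and select the subgradient $e_i$ with the least maximizing index $i\in S$. Put $u(x):=x-T_{c_I}x$.

Fix $x$. Let $S=S(x)$ be the set of indices returned during the computation of $T_{c_I}x$, with $S:=\{1\}$ if there is no call. The function $c_S$ gives the same replies, so $T_{c_S}x=T_{c_I}x$. By (2.1),

$$2\langle u(x),x-z\rangle\ge\|u(x)\|^2\quad\text{whenever }\langle e_i,z\rangle\le0\text{ for all }i\in S.$$

Therefore the coordinates of $u(x)$ are nonnegative and vanish outside $S$. Taking $z=0$, we also get $\langle u(x),x\rangle>0$ if $u(x)\ne0$.

For $w\in\Delta_n$ put $x(w):=\frac1{n-1}\sum_ie_i-w$. The coordinates of $x(w)$ have a positive sum, so $c_I(x(w))>0$ and $u(x(w))\ne0$. Thus

$$w\mapsto\frac{u(x(w))}{\|u(x(w))\|_1}$$

is a continuous map of $\Delta_n$ into itself. By Brouwer's theorem it has a fixed point $w$. This point is supported in $S=S(x(w))$, and

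$$0<\langle w,x(w)\rangle=\frac1{n-1}-\|w\|^2\le\frac1{n-1}-\frac1{|S|}.$$

Hence $|S|=n$, and at least $n$ calls were made. □

Relaxed metric projections, their convex combinations and proximal operators all have the form $\mathrm{Id}-\nabla\Phi$. The operator in Theorem 4.1(iii) cannot be required to have this form, even with a worse constant and more calls.

**Proposition 6.2.** *Let $\beta>0$ and $N\ge1$. If $n$ is sufficiently large, then no evaluation rule on $\mathbb R^n$ with at most $N$ calls per point has the following property. For every $1$-Lipschitz continuous convex $c$ with $C\ne\emptyset$ and every selection $g_c$, each finite run is realized by an NE operator $T=\mathrm{Id}-\nabla\Phi$ with*

$$\|Tx-z\|^2\le\|x-z\|^2-\beta c(x)_+^2\quad\text{for all }x\in\mathbb R^n,\ z\in C.\tag{6.1}$$

*Proof.* Suppose that such a rule exists, and let $C$ contain a point $z$ with $\|z\|\le1$. Any $\Phi$ as in the statement is convex, has a $2$-Lipschitz continuous gradient, and is minimized at $z$.

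Run $k$ steps of the accelerated projected gradient method on the unit ball, starting at $0$, with the gradients supplied by the rule. By [4, Theorem 4.4], we obtain a point $x$ with $\|x\|\le1$ and $\Phi(x)-\Phi(z)\le4/(k+1)^2$, where $\Phi$ corresponds to this run.

Put $x_s:=z+s(x-z)$ for $s\in(0,1]$. By (6.1), (2.1) and $\|x-z\|\le2$,

$$\frac{d}{ds}\Phi(x_s)=\frac1s\langle\nabla\Phi(x_s),x_s-z\rangle\ge\frac\beta2c(x_s)_+^2\ge\frac\beta2\big(c(x)-2(1-s)\big)_+^2.$$

Since $c(x)\le2$, integration gives $\beta c(x)_+^3/12\le4/(k+1)^2$. On the other hand, at most $Nk$ calls were made. If $n\ge Nk+1$, Proposition 2.1 provides $c$ with $c(x)\ge(Nk+1)^{-1/2}$. These two bounds contradict each other when $k$ is large in terms of $\beta$ and $N$. □

Theorem 4.1 holds in every Hilbert space. Theorem 4.2 does not, even under a global error bound.

**Proposition 6.3.** *Let $\dim\mathcal H=\infty$, and let $\mathcal U$ be the class of cutters $U$ such that $\|Ux-x\|\ge\frac13d(x,\operatorname{Fix}U)$ for all $x$. For any evaluation rule which evaluates $U$ only at the submitted points, there are $U\in\mathcal U$ and a bounded run which is not realized by any NE operator $T$ with $\operatorname{Fix}T=\operatorname{Fix}U$.*

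*Proof.* Suppose that, for some rule, all such runs are realized. Choose orthonormal vectors $e$ and $e_{q,i}$, where $q\ge2$ and $1\le i\le q$. Put $e_{q,0}:=e$ and

$$x_{q,j}:=\sum_{i=j}^q2^{-i}e_{q,i},\quad0\le j<q.$$

Let $Ux_{q,j}$ be the projection of $x_{q,j}$ onto the hyperplane $e_{q,j+1}^\perp$, and let $Ux:=0$ at all other points. Since $\|Ux_{q,j}-x_{q,j}\|=2^{-j-1}\ge\frac13\|x_{q,j}\|$, we have $U\in\mathcal U$ and $\operatorname{Fix}U=\{0\}$.

Submit the points for $q=2,3,\dots$, and for each $q$ in the order $j=q-1,\dots,0$. Let $T$ be an NE operator with $\operatorname{Fix}T=\{0\}$ which realizes this run, and put $u_{q,j}:=x_{q,j}-Tx_{q,j}$.

Fix $q$ and $j\le q-2$, and stop the run after $x_{q,j}$. All hyperplanes used so far contain the line $\Lambda:=\mathbb Re_{q,j}$. The operator which equals $U$ at the points submitted so far and $P_\Lambda$ elsewhere belongs to $\mathcal U$ and has fixed point set $\Lambda$. It produces the same finite run. So this run is also realized by an NE operator which fixes $\Lambda$ pointwise.

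Letting $z$ range over $\Lambda$ in (2.1), we see that $u_{q,j}$ and $u_{q,j+1}$ are orthogonal to $\Lambda$. Since $x_{q,j}-x_{q,j+1}\in\Lambda$,

$$\|Tx_{q,j}-Tx_{q,j+1}\|^2=\|x_{q,j}-x_{q,j+1}\|^2+\|u_{q,j}-u_{q,j+1}\|^2.$$

Nonexpansivity forces $u_{q,j}=u_{q,j+1}$. Consequently,

$$\|u_{q,0}\|=\|u_{q,q-1}\|\le2\|x_{q,q-1}\|\to0\quad\text{as }q\to\infty,$$

while $x_{q,0}$ converges weakly to $e$. By the demiclosedness principle for NE operators (see [1, Chapter 4]), $Te=e$. This contradicts $\operatorname{Fix}T=\{0\}$. □

**Remark 6.4.** No rule which makes its calls only at the submitted points can satisfy Theorem 4.1(i) with a fixed multiple of $\|g^k\|$ in place of $L_k$. To see this, let $\mathcal H=\mathbb R$, $M>3$ and $c(x):=\max\{x,1+M(x-1)\}$. Submit $x^0=1$, with $g_c(1)=M$, and then $x^1=1-1/M$.

The first answer must also be valid for the function $1+M(x-1)$, which vanishes at $x^1$. Hence $|y^0-x^1|\le1/M$. Together with $|y^1-y^0|\le1/M$, this gives $y^1\ge1-3/M$. So the second answer decreases the squared distance to $0\in C$ by at most $4/M$, whereas $c(x^1)^2/\|g^1\|^2\to1$ as $M\to\infty$.
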